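# Exact and Non-Negative Smoothing from Black-Box Particle Filters: Sharp Costs under a Variance Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupled Particle Independent Metropolis–Hastings (PIMH) turns independent runs of a particle filter into unbiased smoothing estimators, but these can be negative. We determine the cost of removing this defect, for procedures that must be valid whenever the likelihood estimate is at most $B$ and has relative variance at most $v$. Let $L$ be the logarithm of the ratio of $B$ to the likelihood, and let $v_P$ be the true relative variance. To produce an exact draw with high probability, $L/\log(1+1/v)+O(\log L)$ runs are necessary and sufficient. The expected number of runs is nevertheless at least $e^L$ if $v_P<v$. Next consider a test function with values in $[0,1]$ that vanishes somewhere and has smoothing expectation $h_P$. Any non-negative unbiased estimator of expected cost $e^{o(L)}$ has variance times cost at least $\{h_P^2(v-v_P)-o(1)\}L^2/\pi$. We construct estimators that come arbitrarily close to this constant when the squared normalized likelihood estimates are uniformly integrable. For coupled PIMH the same product is bounded in terms of $v$ alone.

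## 1 Introduction

### 1.1 Smoothing from filter outputs, problem statement and review

Consider a state-space model with observations $y_{1:T}$. One run of a Particle Filter (PF) with $N$ particles returns a path $X$ and a likelihood estimate $W=p_N(y_{1:T})>0$. Write $P$ for the law of $(X,W)$. The likelihood and the smoothing distribution $\pi_P$ satisfy [1]
$$
Z:=p(y_{1:T})=\mathbb E_P[W],\qquad h_P:=\pi_P(h)=\mathbb E_P[Wh(X)]/Z. \tag{1}
$$
Without a subscript, $\pi$ denotes the number $3.14\ldots$

Middleton, Deligiannidis, Doucet and Jacob [12] estimate $h_P$ without bias by coupling two PIMH chains. Their method treats the PF as a black box. It does not produce draws from $\pi_P$, and its estimate of a probability or of a predictive likelihood can be negative.

They assume that the incremental weights are bounded by constants $\bar w_t$, so that $W\le B:=\prod_t\bar w_t$. Rejection sampling is then available, and it gives exact draws and non-negative estimates. They observe that it is far more expensive. It takes $e^L$ runs on average, where
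$$
L:=\log(B/Z)
$$
is typically proportional to $T$.

The quantity that controls coupled PIMH is the relative variance $v_P:=\mathbb V_P[W]/Z^2$. For stable models with $N$ proportional to $T$, it admits bounds $v$ that do not depend on $T$ [4, 17]. We ask how far the guarantees of [12] can be strengthened by a procedure that knows only $B$ and $v$. We obtain the leading constant for two such strengthenings.

* **Exact draws.** The optimal number of runs, with high probability, is $L/\log(1+1/v)+O(\log L)$ (Theorem 6).
* **Non-negative estimators.** For $[0,1]$-valued $h$ with a zero, and budgets $e^{o(L)}$, the optimal product of variance and expected cost has leading term $h_P^2(v-v_P)L^2/\pi$. The upper bound matches the lower bound on families where $(W/Z)^2$ is uniformly integrable (Theorem 7).

The closest earlier work on signs is by Jacob and Thiery [10]. They show that $1/Z$ has no non-negative unbiased estimator when the inputs are only known to be non-negative, and that it has one when they lie in a known compact subinterval of $(0,\infty)$. These are existence results. Our lower bounds make their contamination argument quantitative.

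Deligiannidis, Jacob, Khribch and Wang [6] analyze the signed estimator of [12] under moment conditions. Approximate sampling under such conditions is studied in [3, 16]. Exact smoothing in polynomial time is known under regularity assumptions, but it uses conditional particle filters [11] or evaluations of the transition density [5]. We know of no earlier black-box exact sampler or non-negative estimator whose cost is polynomial in $L$, and of no earlier version of either constant.

Section 2 describes the sampling scheme behind both upper bounds. Section 3 states the theorems, proves the lower bounds and treats large $T$. The upper bounds are proved in the Appendix.

### 1.2 Black-box procedures

Let the path space be an uncountable Borel subset of a Euclidean space. For $B,v>0$, let
$$
\mathcal P=\{P:\ 0<W\le B\text{ almost surely and }v_P\le v\}.
$$
For $P\in\mathcal P$, we define $Z$ and $\pi_P$ by the expectations in (1).

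A *procedure* reads independent runs from $P$ and may use independent random numbers. It stops after $\tau$ runs, where $\tau$ is a stopping time that is almost surely finite for each $P\in\mathcal P$. It may depend on $B$ and $v$, but it is not told $Z$, $L$ or $v_P$.

A procedure is an *exact sampler* if its output has law $\pi_P$ for every $P\in\mathcal P$. It is a *non-negative unbiased estimator* for $h$ if its output satisfies $H\ge0$ and $\mathbb E_P[H]=h_P$ for every $P\in\mathcal P$. Test functions take values in $[0,1]$ throughout. We measure inefficiency by $\mathbb V_P[H]\,\mathbb E_P[\tau]$, following [8].

### 1.3 The coupled PIMH benchmark

The next bound follows directly from [12]. See [6] for more refined bounds.

**Proposition 1.** *For every $P\in\mathcal P$, the coupled PIMH estimator $H_{0:0}$ of [12] has inefficiency at most $2(3+v)^3$.*

*Proof.* Let $U=W/Z$. Given that the first run has $U=u$, the meeting time $\tau'$ is geometric with parameter $\alpha(u)=\mathbb E[1\wedge(U/u)]$ [12, Proposition 8]. By Cauchy–Schwarz,
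$$
\alpha(u)\ge\mathbb E\Big[\frac U{U+u}\Big]\ge\frac1{\mathbb E[U(U+u)]}\ge\frac1{1+v+u}.
$$
Hence $\mathbb E[\tau']\le2+v$ and $\mathbb E[\tau'^2]\le2\,\mathbb E[(1+v+U)^2]\le2(3+v)^2$. The estimator uses $\tau'+1$ runs and satisfies $|H_{0:0}|\le\tau'$. ∎

## 2 Methodology

### 2.1 Rescaled batches

A *proposal* is a pair $(\xi,V)$ built from fresh runs. The batch $\xi=(X_i,W_i)_{i\le k}$ consists of $k$ runs, and we set
$$
W(\xi)=\frac1k\sum_iW_i,\qquad \hat h(\xi)=\frac{\sum_iW_ih(X_i)}{\sum_iW_i},\qquad V=\frac{W(\xi)}D .
$$
The divisor $D>0$ is computed from separate pilot runs and satisfies $\mathbb E[1/D]<\infty$. Each proposal has its own pilot. By independence,
$$
\mathbb E[V\hat h(\xi)]=\mathbb E[1/D]\,Z\,h_P=\mathbb E[V]\,h_P. \tag{2}
$$
Suppose that $\xi$ is drawn from its law tilted by $V$, and that $X_i$ is then selected with probability proportional to $W_i$. By (2), the selected path has law $\pi_P$.

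We will choose $D$ so that $V\le1$ with high probability. Accepting with probability $V$ is then nearly correct, and it remains to account for the rare event $V>1$.

### 2.2 Rejection with a search for large weights

Fix $R>1$ and cover the possible values of $V$ above $1$ by the bands $I_b=(R^b,R^{b+1}]$, $b=0,1,\ldots$ Put
$$
\lambda_b=\mathbb P[V\in I_b],\qquad \mu_b=\mathbb E[V;\,V\in I_b].
$$
These quantities are unknown to the procedure.

A *search plan* consists of known numbers $a_b(n)\ge0$, $n\ge1$, with finite support in $n$ for each $b$ and with $q:=\sum_{b,n}a_b(n)<1$. With probability $a_b(n)$, we inspect $n$ proposals for a value in $I_b$. The probability of searching band $b$ and finding such a value is $\psi_b(\lambda_b)$, where
$$
\psi_b(\lambda)=\sum_na_b(n)\{1-(1-\lambda)^n\}.
$$

> **Algorithm 1: One trial**
>
> Go to Step 1 with probability $1-q$. Go to Step 2 with the pair $(b,n)$ with probability $a_b(n)$.
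>
> 1. Draw a proposal. Accept it with probability $V\,\mathbf 1\{V\le1\}$ and otherwise fail. The trial ends.
> 2. Draw $n$ proposals. If none has $V\in I_b$, fail. Otherwise go to Step 3.
> 3. Using fresh proposals, flip a coin with success probability $(1-q)\mu_b/\psi_b(\lambda_b)$. On tails, fail. On heads, draw proposals until one passes a test with probability $VR^{-b-1}\mathbf 1\{V\in I_b\}$, and accept that one.

Selecting a component from a known envelope and correcting with a Bernoulli factory is an idea of Blanchet and Meng [2] and Flegal and Herbei [7]. In Algorithm 1 the factory is called only after a large weight has been seen. This keeps its cost out of the leading constants.

### 2.3 Validity

**Assumption 2.** *For a known $\delta\in(0,1]$, we have $(1+\delta)\mu_b\le\psi_b(\lambda_b)$ for all $b$ and all $P\in\mathcal P$.*

**Lemma 3.** *Let Assumption 2 hold and put $\Gamma_b=\max\{R^{b+1},\sum_nna_b(n)\}$. If $\lambda_b>0$, Step 3 can be carried out without knowledge of $P$, using on average at most $39(\Gamma_b/R^b)^2/(\delta\lambda_b)$ proposals.*

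The proof is in Appendix A.1. If $\lambda_b=0$, Step 3 is almost surely not reached for that band.

**Proposition 4.** *Under Assumption 2, a trial ends almost surely and, for every measurable $F\ge0$,*
$$
\mathbb E[F(\text{accepted batch});\ \text{the trial accepts}]=(1-q)\,\mathbb E[VF(\xi)].
$$
*Repeating trials until one accepts, and then selecting a path from the batch, is an exact sampler.*

*Proof.* Step 1 contributes $(1-q)\mathbb E[VF(\xi);V\le1]$. A band with $\lambda_b>0$ contributes
$$
\psi_b(\lambda_b)\cdot\frac{(1-q)\mu_b}{\psi_b(\lambda_b)}\cdot\frac{\mathbb E[VF(\xi);V\in I_b]}{\mu_b}.
$$
Summing gives the identity. The acceptance probability is $(1-q)\mathbb E[V]>0$, and the last claim follows from (2). ∎

## 3 Analysis

The lower bounds use the following coupling, which is taken from the proof of [10, Theorem 2.1].

**Lemma 5.** *Let $P$ and $P'=\theta P+(1-\theta)Q$ belong to $\mathcal P$, where $Q$ is a probability measure and $0<\theta<1$. Any procedure with output $H\ge0$ satisfies $\mathbb E_{P'}[H]\ge\mathbb E_P[H\theta^\tau]$.*

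*Proof.* Generate runs from $P'$ by replacing each run from $P$, independently with probability $1-\theta$, by a draw from $Q$. Given the execution under $P$, none of its $\tau$ runs is replaced with probability $\theta^\tau$. On that event the two outputs agree. Elsewhere the output under $P'$ is non-negative. ∎

### 3.1 Exact sampling

Put $c_v=\log(1+1/v)$.

**Theorem 6.**

*(a) Every exact sampler satisfies, for every $P\in\mathcal P$ and $x\in\mathbb R$,*
$$
\mathbb P_P\big[\tau\le(L-x)/c_v\big]\le ve^{-x}.
$$
*If $v_P<v$, it also satisfies $\mathbb E_P[\tau]\ge e^L$.*

*(b) For each $\varepsilon\in(0,1)$ there are an exact sampler and a constant $K=K(v,\varepsilon)$ such that, for every $P\in\mathcal P$,*
$$
\mathbb P_P\Big[\tau\le\frac{L+4\log(2+L)}{c_v}+K\Big]\ge1-\varepsilon .
$$

*Proof of (a).* Choose a path $x_\dagger$ with $P[X=x_\dagger]=0$. Let $H$ be the indicator that the output differs from $x_\dagger$, so that $H=1$ almost surely under $P$.

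Take $\theta=v/(1+v)=e^{-c_v}$ and $P'=\theta P+(1-\theta)\delta_{(x_\dagger,B)}$. Its mean weight satisfies $Z'\ge B/(1+v)$. Thus $\mathbb E_{P'}[W^2]\le BZ'\le(1+v)Z'^2$, and $P'\in\mathcal P$. Lemma 5 gives
$$
\mathbb E_P[\theta^\tau]\le\frac{\theta Z}{\theta Z+(1-\theta)B}\le ve^{-L}.
$$
Markov's inequality yields the first claim.

If $v_P<v$, the mixture $P'$ with $\theta=e^{-s}$ belongs to $\mathcal P$ for all small $s>0$. Lemma 5 then gives $\mathbb E_P[e^{-s\tau}]\le1/(1+se^L)$. Hence $\mathbb E_P[\tau]\ge e^L/(1+se^L)$, and we let $s\to0$. ∎

Part (b) is proved in Appendix A.2. The exponential mean cost noted in [12] is therefore shared by all exact samplers whenever $v_P<v$. The typical cost can be exponentially smaller.

This gain depends on the variance bound. Suppose that a sampler is exact for all laws with $W\le B$. The argument above with $\theta=n/(n+1)$ gives $\mathbb P_P[\tau\le n]\le e\,n\,e^{-L}$, so its typical cost is at least of the order of that of rejection sampling.

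### 3.2 Non-negative estimators

For $M\ge1$ define
$$
\Delta_M(P)=1+v-\mathbb E_P\big[\min(W/Z,M)^2\big].
$$
As $M\to\infty$, this decreases to $v-v_P$. The convergence is uniform on any family where $(W/Z)^2$ is uniformly integrable.

**Theorem 7.**

*(a) Suppose that $h$ vanishes at some path. Every non-negative unbiased estimator for $h$ satisfies, at every $P\in\mathcal P$ where its variance and expected cost are finite,*
$$
\mathbb V_P[H]\,\mathbb E_P[\tau]\ \ge\ \frac{h_P^2\,(v-v_P)}{\pi}\Big(L-1-\log\big(1+v+\mathbb E_P[\tau]\big)\Big)_+^2 .
$$

*(b) For each $\varepsilon>0$ and $M\ge1$ there are constants $K$ and $L_0$, depending only on $(v,\varepsilon,M)$, with the following property. Every $h$ has a non-negative unbiased estimator with finite variance and finite expected cost on $\mathcal P$ such that, whenever $L\ge L_0$,*
$$
\mathbb E_P[\tau]\le KL^{5/2},\qquad \mathbb V_P[H]\,\mathbb E_P[\tau]\le\frac{h_P^2\,\Delta_M(P)+\varepsilon}{\pi}\,L^2 .
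$$

*Proof of (a).* Let $h(x_\dagger)=0$, $\Delta=v-v_P$ and $u_0=1+v+\mathbb E_P[\tau]$. We may assume that $\Delta>0$ and $u_0<e^L$. For $s\in[\Delta e^{-2L},\Delta u_0^{-2}]$, put $u=\sqrt{\Delta/s}\in[1,e^L]$ and
$$
P_s=e^{-s}P+(1-e^{-s})\,\delta_{(x_\dagger,\,uZ)} .
$$
Under $P_s$, the weight is at most $B$ and has mean at least $Z$. Its second moment is at most $(1+v_P+su^2)Z^2=(1+v)Z^2$. Hence $P_s\in\mathcal P$. Moreover,
$$
h_{P_s}=\frac{h_P}{1+(e^s-1)u}\le\frac{h_P}{1+\sqrt{\Delta s}} .
$$
By Lemma 5,
$$
\mathbb E_P[H(1-e^{-s\tau})]\ge h_P\big(\sqrt{\Delta s}-\Delta s\big).
$$
Since $\mathbb E_P[1-e^{-s\tau}]\le s\,\mathbb E_P[\tau]$, it follows that
$$
\mathbb E_P\big[(H-h_P)_+(1-e^{-s\tau})\big]\ge h_P\big(\sqrt{\Delta s}-u_0s\big).
$$
Multiply by $s^{-3/2}$, integrate over the allowed values of $s$, and use
$$
\int_0^\infty(1-e^{-st})s^{-3/2}\,ds=2\sqrt{\pi t}. \tag{3}
$$
This gives
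$$
2\sqrt\pi\;\mathbb E_P\big[(H-h_P)_+\sqrt\tau\big]\ge2h_P\sqrt\Delta\,(L-\log u_0-1).
$$
Cauchy–Schwarz completes the proof. ∎

The proof shows where $L^2$ comes from. An unseen large weight could lie at any of about $L$ scales. A signed estimator can wait until it meets one and then subtract a large amount. A non-negative estimator can fall only to zero, so it must keep part of its expectation in long executions at every scale.

Identity (3) also suggests the matching construction. In Appendix A.3 we prove (b) with a search plan proportional to $n^{-3/2}$, in which long searches are thinned by Russian roulette.

### 3.3 Long series and the selection of $N$

Consider the bootstrap PF with multinomial resampling and $N=T$. Let $\beta_t(x)=p(y_{t:T}\mid X_t=x)$. Suppose that, for positive constants independent of $T$,
$$
\beta_t(x)\le\gamma\,\beta_t(x')\ \text{ for all }t,x,x',\qquad c_1T\le L\le c_2T .
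$$
The first condition holds under the usual strong mixing assumptions.

The standard martingale argument controls the moments of $W$. The sequence $p_N(y_{1:t-1})N^{-1}\sum_i\beta_t(X_t^i)$ is a martingale with mean $Z$ and terminal value $W$. Given the past, each ratio of consecutive terms is an average of $N$ independent variables in $[0,\gamma]$ with mean one. Its second moment is thus at most $1+(\gamma-1)/N$, and its third moment is at most $1+(\gamma+3)(\gamma-1)/N$.

It follows that $1+v_P\le e^{\gamma-1}$ and that $\mathbb E[(W/Z)^3]$ is bounded. With $v=e^\gamma-1$, the slack $v-v_P$ is bounded below and $(W/Z)^2$ is uniformly integrable. For test functions that have a zero and whose expectation $h_P$ is bounded below, we obtain the following orders.

| Procedure | Measure of cost, in PF runs | Order |
|---|---|---|
| Coupled PIMH (signed) | inefficiency | $O(1)$ |
| Best non-negative estimator of cost $e^{o(T)}$ | inefficiency | $\Theta(T^2)$ |
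| Best exact sampler | any fixed quantile | $\Theta(T)$ |
| Best exact sampler | mean | $e^L$ |

Theorem 6 also suggests a tuning rule, which is heuristic. In the log-normal approximation used in [12], $\log W$ has variance $\sigma^2$, the relative variance is $e^{\sigma^2}-1$, and a run has cost proportional to $\sigma^{-2}$. If the certified bound $v$ equals this relative variance, the typical work per exact draw is proportional to
$$
\frac{L}{-\sigma^2\log(1-e^{-\sigma^2})}.
$$
This is smallest at $\sigma^2=\log2$, that is $\sigma\approx0.83$. A draw then takes about $\log_2(B/Z)$ runs. The corresponding value for PIMH averages is $\sigma=0.92$ [12, 14].

## 4 Discussion

Among procedures whose validity rests on $B$ and $v$ alone, negative values are necessary for the efficiency of coupled PIMH whenever the variance bound has slack and the budget is subexponential in $L$. Forbidding them costs a factor of order $L^2$. This is much less than the factor $e^L$ paid by rejection sampling.

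The results have three limitations. First, the lower bounds need not hold for procedures that know more about the law of $W$, or that modify the filter as in [5, 11]. Second, the constructions require $v$ to be a true bound, and an empirical estimate does not suffice. Third, they are designed to establish sharpness, and their lower-order terms may be large.

The two optimal constants are approached by different procedures. We do not know whether a single exact sampler, with suitable roulette, can achieve both. We also do not know whether the $\log L$ term in Theorem 6(b) is needed.

## A Appendix

Write $\bar W_n$ for the mean weight of the first $n$ pilot runs. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and Chernoff's method give the standard bound
$$
\mathbb P[\bar W_n\le(1-\eta)Z]\le\exp\Big\{-\frac{n\eta^2}{2(1+v)}\Big\}. \tag{4}
$$

### A.1 Proof of Lemma 3

We use Huber's linear factory [9, Theorem 1]. Given $C>1$, $\epsilon\in(0,1)$ and a coin of unknown probability $p$ with $Cp\le1-\epsilon$, it produces a $Cp$-coin using at most $9.5C/\epsilon$ flips on average. The reduction of subtraction to doubling is from [13], and a similar division by a race appears in [11].

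Drop the index $b$ from $\lambda,\mu,\psi,a$ and $\Gamma$. Put
$$
p_1=\frac{\mu}{\lambda\Gamma},\qquad p_2=\frac{\psi(\lambda)}{\lambda\Gamma}=\sum_n\sum_{i=0}^{n-1}\frac{a(n)}\Gamma(1-\lambda)^i,\qquad p_*=\frac{R^b}\Gamma .
$$
Then $p_1\ge p_*$ and, by Assumption 2, $p_2-p_1\ge\delta p_*$.

For a $p_1$-coin, draw proposals until $V\in I_b$, and return heads with probability $V/\Gamma$. For a $p_2$-coin, choose $(n,i)$ with $0\le i<n$ with probability $a(n)/\Gamma$, returning tails with the remaining probability. Then draw proposals until $V\in I_b$, and return heads if more than $i$ were needed. Each of these basic coins takes at most $1/\lambda$ proposals on average.

A fair mixture of the $p_1$-coin and the complemented $p_2$-coin has probability $\{1-(p_2-p_1)\}/2$. Doubling and complementing it gives a $(p_2-p_1)$-coin, using at most $19/(\delta p_*)$ basic coins on average.

Now repeatedly choose the $p_1$-coin or the $(p_2-p_1)$-coin with equal probabilities and flip it, until heads appears. The $p_1$-coin wins this race with probability $p_1/p_2=\mu/\psi(\lambda)$. The mean number of rounds is $2/p_2\le2/p_*$. Thinning by the known factor $1-q$ gives the coin required in Step 3.

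Finally, each proposal passes the last test in Step 3 with probability at least $\lambda/R$. By Wald's identity, the mean total number of proposals is at most $\{38/(\delta p_*^2)+R\}/\lambda$. Since $R\le1/p_*$, the lemma follows. ∎

### A.2 Proof of Theorem 6(b)

**The proposal.** Put $\theta=e^{-c_v}$ and $\eta=\varepsilon/12$. Let $n_0\ge2$ be large in terms of $v$ and $\eta$. Define
$$
\nu=\min\{n\ge n_0:\ \bar W_n\ge Bn^4\theta^n\},\qquad D=\frac{1+\eta}{1-\eta}\,\bar W_\nu,\qquad k=n_0 .
$$
The time $\nu$ is finite by the law of large numbers. The variables $Y=Z/\bar W_\nu$ and $A=W(\xi)/Z$ are independent, and $V=AY(1-\eta)/(1+\eta)$.

**A uniform tail bound.** Let $\phi(x)=x(1+\log_2^+x)^2$. This function is increasing and satisfies $\phi(xy)\le\phi(x)\phi(y)$.

Cantelli's inequality gives
$$
\mathbb P[W\le Z/n]\le\frac v{v+(1-1/n)^2}\le\theta(1-1/n)^{-2}.
$$
So the first $n$ pilot weights are all at most $Z/n$ with probability at most $16\theta^n$.

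On $\{\nu=n\}$ we have $Y\le n^{-4}\theta^{-n}$, because $Z\le B$. If in addition one of the $n$ weights exceeds $Z/n$, then $Y\le n^2$. Together with (4), these facts give
$$
\mathbb E\Big[\phi(Y);\,Y>\frac1{1-\eta}\Big]\le\sum_{n\ge n_0}\Big\{\frac{16\,(1+n\log_2(1/\theta))^2}{n^4}+\phi(n^2)\,e^{-n\eta^2/(2+2v)}\Big\}.
$$
The right side tends to zero as $n_0\to\infty$.

Also, $\phi(x)\le C_\eta(x-1)^2$ for $x\ge1+\eta$, so $\mathbb E[\phi(A);A>1+\eta]\le C_\eta v/n_0$. In particular, $\mathbb E[\phi(A)]$ and $\mathbb E[\phi(Y)]$ are uniformly bounded, and $\mathbb E[1/D]<\infty$.

The event $V>1$ requires $A>1+\eta$ or $Y>1/(1-\eta)$. Since $\phi(V)\le\phi(A)\phi(Y)$, we can fix $n_0$ so that
$$
\sup_{P\in\mathcal P}\mathbb E[\phi(V);V>1]\le\eta\qquad\text{and}\qquad \frac{2v}{n_0\eta^2}\le\eta .
$$

**The search plan.** Take $R=2$. Let $a_b$ put mass $q_b=4\eta/(1+b)^2$ at the single point $n_b=\lceil2^{b+3}/q_b\rceil$. Then $q<7\eta$.

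We have $\mu_b\le\min\{\eta/(1+b)^2,\,2^{b+1}\lambda_b\}$, and therefore
$$
\psi_b(\lambda_b)\ge\tfrac12q_b\min(1,n_b\lambda_b)\ge2\mu_b .
$$
Assumption 2 holds with $\delta=1$, so Proposition 4 provides an exact sampler.

**Running time.** The first trial uses Step 1 with probability at least $1-7\eta$. For its proposal, consider the event
$$
|A-1|\le\eta,\qquad \sup_{n\ge n_0}|\bar W_n/Z-1|\le\eta .
$$
By Chebyshev's inequality and the maximal inequality for reversed martingales, it has probability at least $1-\eta$. On this event $1-4\eta\le V\le1$. Moreover, $\nu$ is at most any integer $n\ge n_0$ satisfying
$$
nc_v-4\log n\ge L+\log2. \tag{5}
$$
Take $n=\lceil\{L+4\log(2+L)\}/c_v\rceil+K'$, with $K'\ge n_0$ an integer. Then $n\le(2+L)(5/c_v+1+K')$, so (5) holds once $K'$ is large in terms of $v$.

The first trial thus accepts within $n+n_0$ runs with probability at least $1-7\eta-\eta-4\eta=1-\varepsilon$. ∎

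### A.3 Proof of Theorem 7(b)

Fix $\eta\in(0,1/8]$, to be chosen at the end, and write $\Delta_M=\Delta_M(P)\in[0,1+v]$. For each integer $\ell\ge\ell_0$ we build an estimator that is unbiased on all of $\mathcal P$, and efficient when $\ell$ is slightly above $L$. We then select $\ell$ from separate runs.

The threshold $\ell_0$ and all implied constants depend only on $(v,\eta,M)$. In Steps 1–4, $o(1)$ refers to $\ell\to\infty$, uniformly in $P$ and $h$. Set
$$
k=\ell^2,\qquad m=\lceil\ell^{5/4}\rceil,\qquad \zeta=\frac{\eta\sqrt{\eta/2}}{M+1},\qquad d=\frac{(1+3\eta)\zeta^2}{k}.
$$

**Step 1: the proposal.** From $m$ pilot runs define
$$
Q(z)=\frac1m\sum_{i=1}^m\min(W_i/z,M)^2,\qquad G(z)=z^2\big\{(1+v-Q(z))_++\eta\big\}.
$$
Put $\hat z=\max(\bar W_m,Be^{-\ell})$ and $D=\sqrt{G(\hat z)}/\zeta$. We claim that, for every $P\in\mathcal P$,
$$
V\le e^\ell,\qquad \mathbb E[V^2;V>1]\le d, \tag{6}
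$$
and that, if $\ell\ge L$,
$$
\mathbb E[V]\ge(1-o(1))\,\frac{\zeta}{\sqrt{\Delta_M+\eta}} . \tag{7}
$$

The first bound in (6) follows from $G(\hat z)\ge\eta B^2e^{-2\ell}$ and $\zeta\le\sqrt\eta$.

For the second, let $\eta'=\eta/(4v+10)$. Call the pilot *good* if $\bar W_m\ge(1-\eta')Z$ and $Q(Z)\le\mathbb E[Q(Z)]+\eta'$. By (4) and Hoeffding's inequality, it is good except with probability at most $2e^{-cm}$, for a constant $c>0$.

The function $G$ is non-decreasing because $Q$ is non-increasing. The function $z^2Q(z)$ is also non-decreasing. For a good pilot, therefore,
$$
\frac{G(\hat z)}{Z^2}\ge\frac{G((1-\eta')Z)}{Z^2}\ge(1-2\eta')(1+v+\eta)-Q(Z)\ge\Delta_M+\frac\eta2 .
$$
In this case $V>1$ forces $A:=W(\xi)/Z>(M+1)/\eta$.

Let $C$ be the centered average of $(W_i/Z-M)_+$ over the batch. Then $A\le M+1+C$. Since $(u-M)_+^2\le u^2-\min(u,M)^2$, we also have $\mathbb E[C^2]\le\Delta_M/k$. For a good pilot, $V>1$ thus implies $C\ge(1-\eta)A$, and
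$$
\mathbb E[V^2;V>1\mid\text{pilot}]\le\frac{\zeta^2Z^2}{G(\hat z)}\cdot\frac{\Delta_M}{(1-\eta)^2k}\le\frac{\zeta^2}{(1-\eta)^2k}.
$$
The other pilots contribute at most $2e^{2\ell-cm}=o(1/k)$. As $(1-\eta)^{-2}<1+3\eta$, this proves (6).

If $\ell\ge L$, then $Be^{-\ell}\le Z$. Chebyshev's inequality shows that $\hat z/Z\to1$ and $Q(Z)-\mathbb E[Q(Z)]\to0$ in probability, uniformly in $P$. The ratio $Q(\hat z)/Q(Z)$ lies between $1$ and $(Z/\hat z)^2$. Hence $G(\hat z)/Z^2-(\Delta_M+\eta)\to0$ in the same sense. Since $\mathbb E[V]=\zeta\,\mathbb E[Z/\sqrt{G(\hat z)}]$, we obtain (7).

**Step 2: the search plan.** Take $R=\eta^{-2/\eta}$ and the bands $0\le b<\lceil\ell/\log R\rceil$. They cover $(1,e^\ell]$. Put
$$
J_b=\Big[\frac{\eta^2R^{2b}}d,\ \frac{R^{2b+2}}{\eta^2d}\Big],\qquad a_b(n)=\frac{(1+4\eta)\sqrt d}{2\sqrt\pi}\int_{J_b\cap(n-1,n]}t^{-3/2}\,dt .
$$
Direct integration gives $q=O(d)=o(1)$ and $\Gamma_b/R^b=O(1)$. Every $n$ in the support satisfies $n\ge\eta^2/d\ge\ell$.

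We check Assumption 2. For $dR^{-2b-2}\le\lambda\le dR^{-2b}$, the interval $\lambda J_b$ contains $[\eta^2,\eta^{-2}]$. Using $(1-\lambda)^{\lceil t\rceil}\le e^{-\lambda t}$ and (3), we get
$$
\psi_b(\lambda)\ge\frac{(1+4\eta)\sqrt{d\lambda}}{2\sqrt\pi}\int_{\eta^2}^{\eta^{-2}}\frac{1-e^{-u}}{u^{3/2}}\,du\ge(1+4\eta)(1-2\eta)\sqrt{d\lambda}\ge(1+\eta)\sqrt{d\lambda}.
$$
Here each omitted tail of the integral is at most $2\eta$. For $\lambda<dR^{-2b-2}$, concavity of $\psi_b$ and $\psi_b(0)=0$ then give $\psi_b(\lambda)\ge(1+\eta)R^{b+1}\lambda$.

By (6) and Cauchy–Schwarz, $\lambda_b\le dR^{-2b}$ and $\mu_b\le\min(\sqrt{d\lambda_b},R^{b+1}\lambda_b)$. So Assumption 2 holds with $\delta=\eta$.

Let $S_b=\sum_n\sqrt n\,a_b(n)$ and $S=\sum_bS_b$. Because $\log(R/\eta^2)=(1+\eta)\log R$,
$$
S_b=(1+o(1))(1+4\eta)(1+\eta)\sqrt{d/\pi}\,\log R=O(1/\ell),
$$
and hence
$$
S=(1+o(1))(1+4\eta)(1+\eta)\,\zeta\sqrt{(1+3\eta)/\pi}. \tag{8}
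$$
Finally, let $n_b^+$ be the largest point in the support of $a_b$. By (6),
$$
\sum_b\lambda_bn_b^+\le\frac{2R^2}{\eta^2d}\sum_b\lambda_bR^{2b}=O(1). \tag{9}
$$

**Step 3: roulette.** We modify Algorithm 1 at two points. Before a search of length $n$, continue with probability $\sqrt{\ell/n}$. After a search that finds a value in its band, continue with probability $\ell^{-1/2}$. This is the usual inverse-probability randomization, with the square-root allocation familiar from [15].

If either test is lost, the whole estimator stops and returns $H=0$, and we give the trial the weight $\omega=0$. Otherwise its weight $\omega\ge1$ is the product of the reciprocal probabilities of the tests it has taken.

Run at most $m$ trials. At the first acceptance, return $\hat h(\xi)$ times the product of the trial weights so far. If all $m$ trials fail, draw $X\sim\pi_P$ by ordinary rejection sampling, and return $h(X)$ times the product of the weights. Clearly $H\ge0$.

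Let $p=(1-q)\mathbb E[V]$. By Proposition 4 and (2),
$$
\mathbb E[\omega\hat h;\text{accept}]=p\,h_P,\qquad \mathbb E[\omega;\text{fail}]=1-p .
$$
Therefore, for every $P\in\mathcal P$ and every $\ell\ge\ell_0$,
$$
\mathbb E[H]=\sum_{j=1}^m(1-p)^{j-1}p\,h_P+(1-p)^mh_P=h_P .
$$

**Step 4: variance and cost for fixed $\ell$.** Searches that find nothing contribute at most $\sum_{b,n}a_b(n)\sqrt{n/\ell}=S/\sqrt\ell$ to $\mathbb E[\omega^2]$.

A search finds a value with probability at most $n\lambda_b$. By (9), such searches contribute at most
$$
\sum_{b,n}a_b(n)\sqrt{n/\ell}\cdot n\lambda_b\cdot\sqrt\ell\le\sum_b\lambda_bn_b^+S_b=O(1/\ell).
$$
Let $\rho=S/\sqrt\ell+O(1/\ell)$ be the sum of these two bounds. Trials without a search have $\omega=1$, so
$$
\mathbb E[\omega^2]\le1+\rho,\qquad \mathbb E[\omega^2;\text{fail}]\le1-p+\rho. \tag{10}
$$

The variable $W(\xi)(\hat h-h_P)$ is an average of $k$ independent centered terms, each with second moment at most $(1+v)Z^2$. Since $|\hat h-h_P|\le1$,
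$$
\frac{\mathbb E[V\hat h^2]}{\mathbb E[V]}=h_P^2+\frac{\mathbb E[W(\xi)(\hat h-h_P)^2]}Z\le h_P^2+\sqrt{\frac{1+v}k}.
$$
An acceptance occurs either without a search or after a search that finds a value. Hence
$$
\mathbb E[\omega^2\hat h^2;\text{accept}]\le p\,h_P^2+O(1/\ell). \tag{11}
$$

We turn to the cost of a trial. Searches use $\sum_{b,n}a_b(n)\sqrt{\ell/n}\;n=S\sqrt\ell$ proposals on average. By Lemma 3, the last step of Algorithm 1 uses on average at most
$$
\sum_{b:\lambda_b>0}\sum_na_b(n)\sqrt{\ell/n}\cdot n\lambda_b\cdot\ell^{-1/2}\cdot O(1/\lambda_b)=O(S)=O(1)
$$
proposals. Each proposal takes $k+m$ runs, so a trial takes at most $S\ell^{5/2}+O(\ell^2)$ runs on average. A trial fails with non-zero weight with probability at most $\mathbb E[\omega;\text{fail}]=1-p$.

*Case $\ell\ge L$.* By (7), $p$ is bounded below by a positive constant. We may take $\ell_0$ so large that $\rho\le p/2$. Then (10) and (11) give
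$$
\mathbb E[H^2]\le\frac{p\,h_P^2+O(1/\ell)}{p-\rho}+(1-p/2)^m=h_P^2+\frac{h_P^2S}{p\sqrt\ell}+O(1/\ell).
$$
The expected cost is at most $\{S\ell^{5/2}+O(\ell^2)\}/p+(1-p)^me^L$, and the last term is $o(1)$. Define
$$
\Lambda=(1+4\eta)(1+\eta)\sqrt{(1+3\eta)(\Delta_M+\eta)/\pi}.
$$
By (7) and (8), $S/p\le\Lambda+o(1)$. Thus
$$
\mathbb V[H]\le\{h_P^2\Lambda+o(1)\}\,\ell^{-1/2},\qquad \mathbb E[\tau]\le\{\Lambda+o(1)\}\,\ell^{5/2}. \tag{12}
$$

*Case $\ell<L$.* By (10), $(1+\rho)^{-j}\prod_{i\le j}\omega_i^2$ is a non-negative supermartingale. As there are at most $m$ trials,
$$
\mathbb V[H]\le(1+\rho)^m\le e^{O(L^{3/4})},\qquad \mathbb E[\tau]\le O(L^{15/4})+e^L. \tag{13}
$$

**Step 5: selecting $\ell$.** Split a separate stream of runs into groups of size $\lceil16v\rceil$, and put $m_j=\lceil j^{5/4}\rceil$. Let $\ell$ be the least integer $j\ge\ell_0$ for which at least half of the first $m_j$ group means exceed $8Be^{-j}$. This takes $O(\ell^{5/4})$ runs. We take $\ell_0\ge16$.

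For $j<L$, Markov's inequality shows that a group mean exceeds the threshold with probability at most $e^{j-L}/8$. Hence
$$
\mathbb P[\ell=j]\le2^{m_j}(e^{j-L}/8)^{m_j/2}=(e^{j-L}/2)^{m_j/2}.
$$
For large $L$ this is at most $e^{-4L}$. Indeed, for $j\le L/2$ we use $m_j\ge16$, and for $j>L/2$ we use $m_j\ge(L/2)^{5/4}$. So $\mathbb P[\ell<L]\le Le^{-4L}$.

For $j\ge\max(\ell_0,L+3)$, the threshold is below $Z/2$. By Chebyshev's inequality, each group mean exceeds it with probability at least $3/4$. Hoeffding's inequality gives $\mathbb P[\ell>j]\le e^{-m_j/8}$. Consequently $\ell$ has finite moments of all orders, and $\mathbb E[\ell^{5/2}]\le(1+o(1))L^{5/2}$ as $L\to\infty$.

Run the estimator of Step 3 with this $\ell$, using fresh runs. Since $\mathbb E[H\mid\ell]=h_P$, it is unbiased and $\mathbb V[H]=\mathbb E[\mathbb V[H\mid\ell]]$. By (12) and (13), its variance and expected cost are finite for every $P\in\mathcal P$.

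The event $\ell<L$ makes an exponentially small contribution to both. As $L\to\infty$, we therefore have, uniformly in $P$ and $h$,
$$
\mathbb V_P[H]\le\{h_P^2\Lambda+o(1)\}L^{-1/2},\qquad \mathbb E_P[\tau]\le\{\Lambda+o(1)\}L^{5/2}.
$$
Because $\Delta_M\le1+v$, we can choose $\eta$ in terms of $v$ and $\varepsilon$ so that $\pi\Lambda^2\le\Delta_M+\varepsilon/2$. Multiplying the two bounds and taking $L_0$ large completes the proof. ∎
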